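# Single-copy stabilizer learning between the average case and the worst case: the non-adaptive depth tradeoff on a line

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what fraction $\eta$ of the $(n-t)$-dimensional stabilizer groups must be missed by a non-adaptive learner that measures $N$ single copies with depth-$d$ circuits on a line. For fixed $t$ and accuracy, and $N$ above a fixed polynomial in $n$, we prove
$$\log(1/\eta)=2^{\,d\pm O(1+\sqrt d)}\;n\log N$$
as long as $(d+1)2^d\log N$ is at most a small multiple of $n$. The least depth at which polynomially many copies learn every group is $(1+o(1))\log_2 n$. The lower bounds allow arbitrary gates, ancillas on the line and feed-forward within a copy, while the upper bounds use ancilla-free Clifford circuits. For $t=O(\log n)$ the tradeoff holds with $2^{\Theta(d)}$ in place of $2^{d\pm O(\sqrt d)}$. In that regime, with a large enough polynomial $N$, the logarithmic-size block measurements of Cho and Kim miss a fraction $2^{-\Theta(n\log^2n)}$.

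## I. Introduction

The Pauli symmetries of a state can be found without quantum memory. One measures in several Clifford bases and collects the Pauli operators whose outcomes never vary [1, 2]. Uniformly random bases work for every state, but need linear depth on a line.

Cho and Kim [3] showed that independent Cliffords on blocks of $k=\Theta(\log n)$ qubits suffice for all but a $2^{-\Omega(n)}$ fraction of the groups of dimension $n-O(\log n)$. They also observed that the GHZ state defeats this ensemble. Cho, Oh and Kim [4] then proved that two staggered layers of such blocks leave no exceptions.

These results do not say whether logarithmic depth is needed, since the GHZ calculation concerns one ensemble. They also do not say how many hard groups there are at a given depth, or how quickly extra copies remove them.

We answer these questions for non-adaptive protocols. The fraction of hard groups is doubly exponentially small in the depth. For fixed $t$, the logarithm of its inverse asymptotically doubles with each layer of gates, and no circuit on a line does better. For block measurements this logarithm grows only linearly in the block size.

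The upper bounds rest on an inequality that controls learning by a collision probability alone, and on a large-deviation analysis of that probability. A swap-network ensemble attains the optimal rate. The lower bound uses randomly encoded GHZ states, whose phase is hidden from any weakly entangled measurement.

## II. Preliminaries

Logarithms are in base 2. Unsigned Pauli operators $P_a$ are labelled by $a=(x,z)\in V=\mathbb F_2^{2n}$, with symplectic form $[\cdot,\cdot]$. We write $\mathrm{Weyl}(\rho)=\{a:\mathrm{tr}(\rho P_a)^2=1\}$ and $\mathcal Z=\{(0,z)\}$. The set of isotropic subspaces of dimension $n-t$ is $\mathcal I_{n-t}(V)$.

For a set $A$ of qubits, $V_A$ is the space of vectors supported in $A$, and $W_A=W\cap V_A$. The weight of a vector is the number of qubits in its support.

A Clifford circuit $C$ followed by readout measures the Lagrangian $L=C^\dagger(\mathcal Z)$. For an ensemble of such circuits, put
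$$m_a=\Pr[a\in L],\qquad \alpha(W)=\sum_{a\in W}m_a=\mathbb E\,|L\cap W|,\qquad p(S)=\min_T\Pr[L\cap(S\setminus T)\ne\emptyset],$$
where $T$ ranges over the hyperplanes of $S$. For Lagrangian $S$, the number $2^{-n}\alpha(S)$ is the mean collision probability of the outcomes on the corresponding stabilizer state.

In a *depth-$d$ measurement*, the data qubits lie in order on a line, possibly interspersed with ancillas in $|0\rangle$. The circuit has $d$ layers of arbitrary two-qubit gates on disjoint neighbouring pairs. Single-qubit gates, single-qubit measurements and classical feed-forward within the copy are free.

A protocol is *non-adaptive* if the measurement of each copy does not depend on outcomes from other copies. Shared randomness is allowed.

## III. Measurement ensembles

Call an ensemble *$\zeta$-regular*, for $0<\zeta\le1/3$, if it consists of a random Clifford circuit followed by independent single-qubit measurements of $Z,X,Y$ with probabilities $\zeta,\frac{1-\zeta}2,\frac{1-\zeta}2$. We use three ensembles.

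- **Blocks.** $\mathcal C_k=\mathrm{Cl}(k)^{\otimes n/k}$ is the ensemble of [3].
- **Two layers** [4, 5]. For even $k$, $\mathcal T_k$ applies random Cliffords to the $n/k-1$ blocks shifted by $k/2$, and then applies $\mathcal C_k$.
- **Swap network.** $\mathcal G_d$ scrambles blocks of $\Theta(\sqrt d)$ qubits. It then moves odd qubits right and even qubits left, applying CZ with probability $1/2$ when two cross. It has depth at most $d$ and is defined in Appendix C for $d$ above a constant $d_0$.

The first two have depth $O(k)$ [6]. They are $1/3$-regular, because appending random single-qubit Cliffords leaves them unchanged. The third is $2^{-d}$-regular.

## IV. Learning stabilizer group

Throughout, $0\le t<n$ and $0<\epsilon<1/4$.

**Definition 1** ([1, 3]). A *valid output* for $\rho$ is an isotropic subspace $\widehat S\supseteq \mathrm{Weyl}(\rho)$ with $\mathbb E_{a\sim\widehat S}\,\mathrm{tr}(\rho P_a)^2\ge1-\epsilon$. A protocol *learns* $S$ if, for every $\rho$ with $\mathrm{Weyl}(\rho)=S$, its output is valid with probability at least $2/3$.

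**Definition 2.** The *exceptional fraction* $\eta_d(N)$ is the infimum, over non-adaptive protocols making at most $N$ depth-$d$ measurements, of the fraction of $\mathcal I_{n-t}(V)$ that is not learned. For $k\mid n$, define $\eta^{\rm blk}_k(N)$ in the same way for POVMs whose elements are fully separable across consecutive blocks of $k$ qubits.

**Theorem 1 (Upper bounds).** There are absolute constants $c,C>0$ such that the following hold for all sufficiently large $n$.

(a) If $N\ge(2^{(d+1)t}n/\epsilon)^C$, then $\eta_d(N)\le 2^{-c\,2^{d-C\sqrt d}\,n\log N}$.

(b) If $N\ge(2^tn/\epsilon)^C$, then $\eta_d(N)\le2^{-c\,2^{cd}\,n\log N}$.

(c) If $N\ge(2^tn/\epsilon)^C$, then $\eta_k^{\rm blk}(N)\le2^{-c\,k\,n\log N}$, and $\mathcal C_k$ achieves this bound.

The protocols use ancilla-free Clifford circuits and run in time $\mathrm{poly}(N)$.

The algorithm is that of [1, 3]. Only the ensemble and the number of bases change.

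> **Algorithm 1.** Draw independent bases $L_1,\dots,L_{N_U}$ from the ensemble. In each basis, measure $O(n(n+\log N_U)/\epsilon)$ pairs of copies, one copy at a time. Let $\widehat S_i\subseteq L_i$ consist of the operators whose two measured values agree in every pair. Output $\sum_i\widehat S_i$.

**Fact 1.** If $\sum_i(L_i\cap\mathrm{Weyl}(\rho))=\mathrm{Weyl}(\rho)$, the output of Algorithm 1 is valid with probability at least $5/6$.

This is proved in [1] for pure states and in [3, Appendix E, Part II] for mixed states. That proof uses no property of the bases beyond the stated spanning condition.

It remains to bound $p(S)$ from below. Refs. [3, 4] use the second moment of the intersection size. Our first lemma needs only the first moment.

**Lemma 1 (Anticoncentration suffices).** For every $\zeta$-regular ensemble and every $S\in\mathcal I_{n-t}(V)$,
$$p(S)\ge(\zeta/8)^{t+1}\,\alpha(S)^{-3}.$$

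In the next two lemmas the block size divides $n$. The first bounds $\alpha(U)$ by the dimension of $U$, however widely $U$ is spread along the line.

**Lemma 2 (Dimension bound).** Every isotropic subspace $U$ satisfies $\alpha(U)\le B\,2^{\lambda\dim U}$, with the following parameters.

| Ensemble | $B$ | $\lambda$ |
|---|---|---|
| $\mathcal C_k$ | $1$ | $1/k$ |
| $\mathcal T_k$ | $2^k$ | $2^{2-k/2}$ |
| $\mathcal G_d$ | $8$ | $2^{-d+O(\sqrt d)}$ |

Fix $\delta=1/40$, and let $U(S)$ be the span of the elements of $S$ of weight at most $\delta n$.

**Lemma 3 (Only low weights matter).** Take $\mathcal C_k$ or $\mathcal T_k$ with $k\ge160$ and set $\Delta=1$, or take $\mathcal G_d$ with $d_0\le d\le2\log n$ and set $\Delta=d$. All but a $2^{-\Omega(n^2/\Delta)}$ fraction of Lagrangians $S$ satisfy
$$\alpha(S)\le2\alpha(U(S))+4.$$

Apart from these rare exceptions, a hard group therefore has $\Omega(\lambda^{-1}\log N)$ independent low-weight elements. Each costs a factor $2^{-\Omega(n)}$ in probability, which gives Theorem 1. Appendix D contains the proofs.

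## V. Worst case

There are at most $4^{n^2}$ groups, so a small enough exceptional fraction is zero. Theorem 1(a), applied at depth at most $2\log n$, gives the following.

**Corollary 1.** Fix $t$ and $\epsilon$. Non-adaptive depth-$d$ Clifford measurements learn every group with
$$\log N=O\big(n\,2^{-d+O(\sqrt d)}+\log n\big).$$
In particular, polynomially many copies suffice at depth $\log n+O(\sqrt{\log n})$.

## VI. Lower bound

**Theorem 2 (Lower bounds).** There is an absolute constant $C$ such that the following hold for all $N\ge2$.

(a) If $C(d+1)2^d\log N\le n-t$, then $\eta_d(N)\ge4^{-C(d+1)2^d\,n\log N}$.

(b) If $Ck\log N\le n-t$, then $\eta_k^{\rm blk}(N)\ge4^{-Ck\,n\log N}$.

The proof, in Appendix E, uses only the Schmidt rank $\chi$ of the measurement vectors. We encode each qubit of a GHZ state in a random stabilizer code on a short segment. Each segment multiplies the visibility of the GHZ phase by $1-\Omega(1/\chi)$. Hence $O(\chi\log N)$ segments hide the phase, and the group on the remaining qubits can be arbitrary.

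**Corollary 2.** Fix $t$ and $\epsilon$. If $N$ exceeds a suitable polynomial in $n$ and the hypothesis of Theorem 2(a) holds, then
$$\log(1/\eta_d(N))=2^{d\pm O(1+\sqrt d)}\,n\log N.$$
For any sufficiently large polynomial $N$, the least depth $d^*$ at which a non-adaptive protocol learns every group satisfies
$$\log n-2\log\log n-O(1)\le d^*\le\log n+O(\sqrt{\log n}).$$

The lower bound on $d^*$ holds for all $t\le n/2$, so the depth in [4] has optimal order among non-adaptive protocols on a line.

In the setting of [3], take $k=\Theta(\log n)$, $t=O(\log n)$, fixed $\epsilon$ and a sufficiently large polynomial $N$. Theorems 1(c) and 2(b) then give the exceptional fraction $2^{-\Theta(n\log^2n)}$. No non-adaptive block-separable protocol improves its exponent by more than a constant factor.

## VII. Discussion and Outlook

The average case and the worst case are two ends of one tradeoff, governed by $2^d\log N$. For fixed $t$, exceptions disappear when this quantity reaches $n^{1+o(1)}$.

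The polynomial in Theorem 1 is not optimized and exceeds the $O(2^tn^3/\epsilon)$ copies of [3]. The constants in the $O(\sqrt d)$ term are also large, so the swap-network result is asymptotic.

We obtain base 2 only when $N\ge2^{Cdt}$. For $t=\Theta(\log n)$ and polynomial $N$, we determine the depth threshold only up to a constant factor. Its leading constant in that regime remains open, as does the tradeoff in other geometries.

## Appendix A: Related work

*Single-copy stabilizer learning.* The closest works are [3] and [4]. From [3] we take the average-case question, the criterion based on $p(S)$, and the idea of using a GHZ phase as an obstruction. Ref. [4] proves $p(S)=\Omega(2^{-t})$ for every $S$ with two block layers when $k2^{k/2}=\Omega(n)$. Known lower bounds include $\Omega(2^t)$ copies [3] and, without adaptivity, $\Omega(n^2)$ copies [7]. Neither depends on depth. Adaptivity between copies, which we exclude, reduces the cost for stabilizer states to $\Theta(n)$ [8].

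*Anticoncentration.* Random circuits on a line anticoncentrate at logarithmic depth [5, 9, 10]. Depth lower bounds for anticoncentration or designs do not by themselves constrain a learner, which need not have either property. Our proof of Lemma 2 is a domain-wall count in the spirit of [9], and transfer matrices for two block layers also appear in [4]. Random diagonal gates on sparse graphs were analysed in [11], and swap networks are a standard compilation tool [12].

*Stabilizer codes.* The one-qubit reduction in Lemma 1 is the usual measurement update, related to the elementary minors of [13]. Lemma 4 is a version of the standard form of a code [14], and Lemma 5 is a Gilbert–Varshamov count.

## Appendix B: Symplectic geometry

For a Lagrangian $L$ and any subspace $W$, the identity $L\cap W^\perp=(L+W)^\perp$ gives
$$\dim(L\cap W^\perp)=n-\dim W+\dim(L\cap W).\tag{1}$$
Counting ordered bases gives
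$$|\mathcal I_{n-t}(V)|=\prod_{j=t+1}^n\frac{4^j-1}{2^{j-t}-1}.\tag{2}$$

**Lemma 4.** Let $U$ be isotropic. There are a set $\Pi$ of $\dim U$ qubits and vectors $e_j\in V_{\{j\}}$ such that $v(a)=([a,e_j])_{j\in\Pi}$ is a bijection $U\to\mathbb F_2^\Pi$. In particular, $|U_A|\le2^{|A\cap\Pi|}$.

*Proof.* If $U\neq0$, choose a single-qubit vector $e_j\notin U^\perp$. The elements of the hyperplane $U\cap e_j^\perp$ equal $0$ or $e_j$ on qubit $j$, and $e_j\notin U$. Deleting that qubit therefore maps the hyperplane injectively onto an isotropic subspace. Induct. ∎

**Lemma 5.** Let $S$ be a uniformly random Lagrangian.

(a) For integers $u\ge1$, $\Pr[\dim U(S)\ge u]\le2^{-un/4}$.

(b) Let $e\ge0$ and $h>0$. If $\dim Y\le n-e$, then $\Pr[\dim(S\cap Y)\ge h]\le4\cdot2^{-he-h^2/2}$.

(c) If $Y$ as in (b) is random and independent of $S$, then $\Pr_Y[\dim(S\cap Y)\ge h]\le2^{-n}$ for all but a fraction $2^{n+2-he-h^2/2}$ of $S$.

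*Proof.* By (2), a fixed isotropic subspace of dimension $h$ lies in $S$ with probability
$$\prod_{i=n-h+1}^n(2^i+1)^{-1}\le2^{-hn+h(h-1)/2}\le2^{-hn/2}.$$
At most $2^{(H_2(\delta)+\delta\log3)n}\le2^{n/4}$ vectors have weight at most $\delta n$, where $H_2$ is the binary entropy. A union bound over $u$-tuples proves (a).

For (b), we may round $h$ up to an integer. The space $Y$ has at most $4\cdot2^{h(n-e-h)}$ subspaces of dimension $h$, and a union bound applies. Part (c) is Markov's inequality. ∎

## Appendix C: Clifford ensembles

**Block ensembles.** Put $q=1/(2^k+1)$, and let $A$ be a union of blocks, each included independently with probability $q$. For $\mathcal C_k$ we have $m_a=\Pr[a\in V_A]$. Let $K$ be the identity for $\mathcal C_k$ and the shifted layer for $\mathcal T_k$. Then
$$\alpha(W)=\mathbb E_{K,A}\,|W\cap K^\dagger(V_A)|.\tag{3}$$

The probability of a given $A$ is $(1-q)^{n/k}2^{-|A|}$, where $|A|$ counts qubits. For Lagrangian $S'$, equation (1) shows that $2^{-|A|}|S'_A|$ is unchanged when $A$ is replaced by its complement. Taking $S'=K(S)$ gives, for Lagrangian $S$,
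$$\alpha(S)\le2\,\mathbb E_{K,A}\big[\,|S\cap K^\dagger(V_A)|\;\mathbf 1\{|A|\le n/2\}\big].\tag{4}$$

**The swap-network ensemble.** Divide the line into $J=n/(2b)$ blocks of $2b$ qubits. Each block has an *odd half* and an *even half*, according to the parity of the position. Let $G$ be the graph that joins all pairs within a block, and joins the odd half of block $i$ completely to the even half of block $j$ whenever $i<j\le i+D$. The ensemble has three steps.

1. Apply $K$, a product of independent uniform Cliffords on the blocks.
2. Apply CZ on each edge of $G$ independently with probability $1/2$.
3. Measure each qubit in $Z,X,Y$ with probabilities $\zeta,\frac{1-\zeta}2,\frac{1-\zeta}2$, where $\zeta=2^{-d}$.

Step 1 and the edges inside blocks take depth $O(b)$ together [6]. For the other edges, alternately swap the pairs $(1,2),(3,4),\dots$ and $(2,3),(4,5),\dots$. Qubits that start at an odd position $p$ and an even position $p'>p$ are swapped in layer $(p'-p+1)/2$, and their CZ is merged with that swap. Every edge is served within $(D+1)b$ layers. The final permutation only relabels outcomes.

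The total depth is thus at most $bD+C_0b$ for an absolute constant $C_0$. Choose $b=\lceil64\sqrt d\,\rceil$ and the largest $D$ with $bD+C_0b\le d$. For $d\ge d_0$,
$$bD=d-O(\sqrt d),\qquad 1\le D\le b/4096.\tag{5}$$
We take $d_0$ large enough for the numerical inequalities below.

Let $Q(x)$ consist of $\mathrm{supp}\,x$ and its neighbours in $G$. It is a union of half-blocks and contains every block on which $x\neq0$. It depends only on which half-blocks of $x$ are nonzero.

Step 2 maps $(x,z)$ to $(x,z+\Gamma x)$, where $\Gamma$ is the adjacency matrix of the chosen edges. The bits of $\Gamma x$ vanish outside $Q(x)$. On $Q(x)\setminus\mathrm{supp}\,x$ they are independent and uniform, since they involve disjoint nonempty sets of edges. On $\mathrm{supp}\,x$ they are irrelevant, since $X$ and $Y$ are measured equally often. Hence $m_a=\mathbb E_K\,\mu(Ka)$, where
$$\mu(x,z)=\Big(\frac{1-\zeta}2\Big)^{|x|}\Big(\frac{1+\zeta}2\Big)^{|Q(x)|-|x|}\zeta^{\,|\mathrm{supp}\,z\setminus Q(x)|}.\tag{6}$$

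## Appendix D: Performance guarantees of the learning algorithm

### Part I: From collisions to new generators

*Proof of Lemma 1.* First consider the product measurement alone, on a set $\Omega$ of qubits. Let $T$ be isotropic, let $x\in T^\perp$, and put
$$r=|\Omega|-\dim T,\qquad f(T,x)=\Pr[L\cap(x+T)\ne\emptyset].$$
We claim that for every set $R\subseteq\Omega$ of "postponed" qubits,
$$f(T,x)\ge\zeta^r\,2^{-|R|}\,\alpha(W)^{-3},\qquad W=(T^\perp)_{\Omega\setminus R}.\tag{7}$$

Suppose qubit $j$ is measured along a nonzero $e\in V_{\{j\}}$ with $e\notin T^\perp$. For a set $Y$, let $Y^e$ consist of its elements that commute with $e$, with qubit $j$ deleted.

Then $T^e$ is isotropic of dimension $\dim T-1$, so $r$ is unchanged. We have $(T^\perp)^e\subseteq(T^e)^\perp$, with equality by dimension. Finally, $(x+T)^e$ is a coset $x^e+T^e$ with $x^e\in(T^e)^\perp$, and the conditional success probability is $f(T^e,x^e)$.

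*The case $R=\Omega$.* Here (7) reads $f\ge\zeta^r2^{-|\Omega|}$, which is trivial for empty $\Omega$. Otherwise fix a qubit $j$.

If $\dim(T^\perp)_{\{j\}}\le1$, then $e\notin T^\perp$ with probability at least $1/2$, and we induct on $|\Omega|$.

If this dimension is 2, then $T$ vanishes on $j$. With probability at least $\zeta$ we have $x_j\in\{0,e\}$. Deleting the qubit then lowers $r$ by one, and we induct again.

*The general case.* Induct on $|\Omega\setminus R|$. Fix $j\notin R$, and let $\alpha_0$ be the contribution to $\alpha(W)$ of the vectors that vanish on $j$. If $\alpha(W)\ge\frac43\alpha_0$, apply the induction hypothesis to $R\cup\{j\}$ and use $(4/3)^3>2$.

Assume now that $\alpha(W)<\frac43\alpha_0$. Then $W$ contains neither $X_j$ nor $Y_j$, since either would give $\alpha(W)\ge(1+\frac{1-\zeta}2)\alpha_0\ge\frac43\alpha_0$.

If also $Z_j\notin W$, every choice of $e$ lies outside $T^\perp$, and $\mathbb E_e\,\alpha(W^e)=\alpha(W)$. Induction and Jensen's inequality give (7).

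If $Z_j\in W$, then $W^X=W^Y$. Writing $\alpha(W^X)=\alpha_0+\alpha_1$, we have
$$\alpha(W)=(1+\zeta)\alpha_0+(1-\zeta)\alpha_1.$$
Our assumption forces $\alpha_1\le\alpha_0/3$, and so $\alpha(W)\ge(1+\zeta/2)\,\alpha(W^X)$. The basis is $X$ or $Y$ with probability $1-\zeta$. Since $(1-\zeta)(1+\zeta/2)^3\ge1$ for $\zeta\le1/3$, induction gives (7).

For a $\zeta$-regular ensemble, condition on the circuit, apply (7) with $R=\emptyset$, and average using Jensen's inequality. This gives $f(T,x)\ge\zeta^r\alpha(T^\perp)^{-3}$. Take $T$ to be a hyperplane of $S$ and $x\in S\setminus T$, so that $r=t+1$. By (1), $\alpha(T^\perp)=2^r\alpha(T)\le2^r\alpha(S)$. ∎

### Part II: The dimension bound

*Proof of Lemma 2.* Take $\Pi$ and $v$ from Lemma 4, and put $u=\dim U$.

**The ensemble $\mathcal C_k$.** Suppose block $j$ contains $u_j$ qubits of $\Pi$. By (3),
$$\alpha(U)\le\prod_j(1-q+q2^{u_j}).$$
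The logarithm of a factor is convex in $u_j$, vanishes at $0$, and is below $1$ at $k$. It is therefore at most $u_j/k$.

**The ensemble $\mathcal T_k$.** Given $A$, form a random set $A'$ as follows. A shifted block with two, one or no halves in $A$ is included with probability $1$, $q$ or $0$, independently. The two outer half-blocks are included when they lie in $A$.

Since $(2^k-1)/(4^k-1)=q$, we have $\Pr_K[a\in K^\dagger(V_A)]=\Pr[a\in V_{A'}\mid A]$. Thus $\alpha(U)\le\mathbb E\,2^{|A'\cap\Pi|}$. If $s_j$ indicates that block $j$ lies in $A$, then
$$\alpha(U)\le2^k\,\mathbb E\prod_jg(s_j,s_{j+1}),\qquad g=\begin{pmatrix}1&2\\2&2^k\end{pmatrix}.$$
The product runs over the at most $u$ shifted blocks that meet $\Pi$.

As a kernel on $L^2(\mathrm{Bernoulli}(q))$, $g$ is represented in an orthonormal basis by the matrix with diagonal entries $1-q$ and off-diagonal entries $2\sqrt{q(1-q)}$. Its norm is at most $1+2^{1-k/2}$. Every other shifted block contributes the constant kernel, of norm 1. The bound follows from $1+y\le2^{2y}$.

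**The ensemble $\mathcal G_d$.** Call a block *marked* if it meets $\Pi$. Let $M$ be the set of marked blocks, so $|M|\le u$.

*Step 1: labels.* Write $Ka=(x,z)$. A block is *full* if $x$ is nonzero on both its halves. Label a block

- $\mathsf H$ if it lies in an interval $[i,i']$ whose endpoints are full and satisfy $0\le i'-i\le D$;
- $\mathsf E$ if it is not labelled $\mathsf H$ but meets $Q(x)$;
- $\mathsf O$ otherwise.

Every $\mathsf H$ block lies inside $Q(x)$. If a maximal run of $\mathsf H$ ends at block $i$, then $i$ is full and none of the next $D$ blocks is full. Those of them that exist are therefore labelled $\mathsf E$. The same holds on the left of the run.

Moreover, each block meeting $Q(x)$ lies in an interval of $D+1$ such blocks, possibly truncated by an end of the line. Consequently:

(i) $\mathsf H$ and $\mathsf O$ are never adjacent.

(ii) Every maximal run of $\mathsf E$ has length at least $D$ or touches an end of the line.

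Call a maximal interval without $\mathsf O$ a *component*. Relabel as $\mathsf O$ every component that contains no marked block. This preserves (i) and (ii), and ensures:

(iii) Every component contains a marked block.

Call a labelling *admissible* if it satisfies (i)–(iii).

*Step 2: weights.* Put $\theta=(1+\zeta)/2$, and let $v_j$ be the part of $v(a)$ in block $j$. By (6), $\mu(Ka)$ is at most the product over blocks of the following factors.

| | $\mathsf O$ | $\mathsf H$ | $\mathsf E$ |
|---|---|---|---|
| $v_j=0$ | $1$ | $\theta^{2b}$ | $\theta^b$ |
| $v_j\ne0$ | $\zeta\,\mathbf 1\{x_j=0\}$ | $\theta^{2b}$ | $\theta^b\mathbf 1\{x_j=0\}+\theta^{2b}\mathbf 1\{j\text{ not full}\}$ |

We bound this product by its sum over all admissible labellings.

If $v_j\ne0$, then $a$ is nonzero on block $j$. There $Ka$ is a uniform nonzero vector, independent of the other blocks. Hence $\Pr[x_j=0]\le2^{-2b}$ and $\Pr[j\text{ not full}]\le2^{1-b}$.

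Fix a labelling, average over $K$, and sum over $v\in\mathbb F_2^\Pi$. The result factorizes over blocks, and each $v_j$ takes at most $2^{2b}$ values. Put $\tau=(1+\zeta)^{2b}\le2$ and $\xi=2^{2-b}$. For the labels $\mathsf O,\mathsf H,\mathsf E$, a marked block contributes at most $\tau,\ \tau,\ \tau\xi$, and an unmarked block contributes at most $1,\ 1/2,\ \xi/2$. Therefore
$$\alpha(U)\le\tau^{|M|}\sum_{\rm admissible}\xi^{|\mathsf E|}\,2^{-|(\mathsf H\cup\mathsf E)\setminus M|}.\tag{8}$$

*Step 3: counting.* By (i), a labelling is determined by its $\mathsf E$-runs, the label of the initial gap, and the label of the gap after each run.

The initial gap contributes a factor 2. A possible run at either end of the line contributes at most $1+\sum_{\ell\ge1}2\xi^\ell\le2$. For any other run with a given left endpoint, summing over its length and the following label gives at most
$$\kappa=\sum_{\ell\ge D}2\xi^\ell\le4\xi^D\le\tfrac12.$$

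Assign each such left endpoint to the nearest marked block in its component, breaking ties to the left. Suppose the endpoints assigned to $j\in M$ on its right are $j\le i_1<\dots<i_s$. The blocks in $(j,i_s]$ belong to $(\mathsf H\cup\mathsf E)\setminus M$. These intervals and their analogues on the left are pairwise disjoint, so each may use its own factors of $1/2$ from (8).

One side of one marked block thus contributes at most
$$1+\sum_{s\ge1}\kappa^s\sum_{j\le i_1<\dots<i_s}2^{-(i_s-j)}\le1+\sum_{s\ge1}2\kappa^s\le1+4\kappa.$$
It follows that
$$\alpha(U)\le8\big[\tau(1+4\kappa)^2\big]^{u}\le8\cdot2^{(4b\zeta+64\xi^D)u}.$$
By (5), $4b\zeta+64\xi^D=2^{-d+O(\sqrt d)}$. ∎

### Part III: Removing the high-weight elements

*Proof of Lemma 3.* Write $U=U(S)$.

**The ensembles $\mathcal C_k$ and $\mathcal T_k$.** We use (4). Vectors in $K^\dagger(V_A)$ have weight at most $2|A|$. If $|A|\le\delta n/2$, then $S\cap K^\dagger(V_A)\subseteq U$. By (3), these sets $A$ contribute at most $\alpha(U)$ to the expectation.

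Put $h=\delta n/4$. Since $k\ge160$,
$$\Pr[|A|>\delta n/2]\le2^{n/k-\delta n/2}\le2^{-h}.$$
Apply Lemma 5(c) with $e=0$, taking $Y=K^\dagger(V_A)$ when $|A|\le n/2$ and $Y=0$ otherwise. For all but a $2^{-\Omega(n^2)}$ fraction of $S$, the remaining sets contribute at most $2^h2^{-h}+2^n2^{-n}=2$. Hence $\alpha(S)\le2\alpha(U)+4$.

**The ensemble $\mathcal G_d$.** Put $\gamma=\delta/(4D+2)$ and $h=\gamma n/4$. By (5), $\gamma\ge16/b$. Assume that
$$\dim S_A\le h\quad\text{and}\quad\dim(S\cap K^\dagger(\mathcal Z))\le h\tag{9}$$
for every union of blocks $A$ with $|A|\le n/2$ and every $K$. There are $2^{O(bn)}$ subspaces in question. By Lemma 5(b), condition (9) fails for at most a fraction $2^{O(bn)-h^2/2}=2^{-\Omega(n^2/d)}$ of $S$.

Fix $K$, let $S'=K(S)$, and let $F$ be the space of $x$-parts of $S'$. Then $S'\cap\mathcal Z=\{(0,z):z\cdot F=0\}$, so $F$ has codimension at most $h$ in $\mathbb F_2^n$.

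For $x,y\in F$, define $\beta(x,y)=z\cdot y$, where $(x,z)\in S'$. This bilinear form is well defined and symmetric because $S'$ is isotropic.

Expanding (6) one qubit at a time gives $\mu(x,z)=2^{-n}\sum_y(-1)^{y\cdot z}\omega(x,y)$, where
$$\omega(x,y)=(1+\zeta)^n\Big(\frac{1-\zeta}{1+\zeta}\Big)^{|x|+|y|}\mathbf 1\{\mathrm{supp}\,y\cap Q(x)=\emptyset\}.$$
The function $\omega$ is also symmetric. For each $x\in F$,
$$\sum_{z:(x,z)\in S'}\mu(x,z)=\frac1{|F|}\sum_{y\in F}(-1)^{\beta(x,y)}\omega(x,y).\tag{10}$$

Call a string *sparse* if it is nonzero on at most $\gamma J$ blocks. Sum (10) over $x$, and use symmetry and inclusion–exclusion:
$$\sum_{a\in S}\mu(Ka)=2\Sigma_1-\Sigma_2+\Sigma_3.$$
Here $\Sigma_1$ collects the terms with $x$ sparse, $\Sigma_2$ those with both strings sparse, and $\Sigma_3$ those with neither sparse.

*The sum $\Sigma_1$.* We use the left side of (10). For sparse $x$, the set $Q(x)$ meets at most $(2D+1)\gamma J=\delta J/2$ blocks. If $(x,z)\in S'$ is nonzero on at most $\delta J$ blocks, it belongs to $K(U)$. Otherwise (6) gives $\mu(x,z)\le\zeta^{\delta J/2}\le2^{-n}$, because $d\ge160b$ for $d\ge d_0$. Thus
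$$\Sigma_1\le\sum_{a\in U}\mu(Ka)+1.$$

*The sum $\Sigma_2$.* There are at most $2^{J+\gamma n}$ sparse strings, so
$$|\Sigma_2|\le4^{J+\gamma n}(1+\zeta)^n2^{h-n}\le1.$$

*The sum $\Sigma_3$.* Group the pairs $(x,y)$ by the half-blocks on which each string is nonzero. There are at most $16^J$ groups, and the indicator in $\omega$ is constant on each. Where it equals one, $x$ and $y$ occupy disjoint sets of blocks. By symmetry, assume that the blocks of $x$ form a set $A$ with $\gamma n<|A|\le n/2$.

Let $F_A$ denote the strings in $F$ supported in $A$. The group contributes
$$\frac{(1+\zeta)^n}{|F|}\sum_{x\in F_A,\ y\in F_{A^c}}f(x)f'(y)(-1)^{\beta(x,y)}$$
for some functions $f,f'$ with values in $[0,1]$. Put $F_0=\{x\in F_A:\beta(x,F_{A^c})=0\}$. By Cauchy–Schwarz in $y$ and orthogonality of characters, the double sum has absolute value at most
$$|F_{A^c}|\sqrt{|F_A||F_0|}\le|F|\sqrt{|F_0|/|F_A|}.$$

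We have $\dim F_A\ge|A|-h$. If $x\in F_0$ and $(x,z)\in S'$, then $z$ is orthogonal to $F\cap\mathbb F_2^{A^c}$. It is therefore the sum of a string orthogonal to $F$ and a string supported in $A$. Removing the first summand gives an element of $S'_A$ with $x$-part $x$. Hence $\dim F_0\le\dim S'_A=\dim S_A\le h$.

Each group thus contributes at most $(1+\zeta)^n2^{-\gamma n/4}$ in absolute value, and
$$|\Sigma_3|\le2^{(2/b+2\zeta-\gamma/4)n}\le1.$$
Adding the three bounds and averaging over $K$ proves the lemma. ∎

### Part IV: Proof of Theorem 1

*Choice of ensemble.* For (c), use $\mathcal C_k$. For (a) and (b) with $d$ below a suitable constant, use $\mathcal C_1$, which has depth zero.

For larger $d$ in (a), use $\mathcal G_d$, with $d$ capped at $\lfloor2\log n\rfloor$. For larger $d$ in (b), use $\mathcal T_k$ with even $k=\Theta(d)$ and $k\ge160$, capped at $2\lceil\log n\rceil+4$. In all cases $\lambda\le1$, and at either cap $\lambda\le1/n$.

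If the block size of $\mathcal T_k$ or $\mathcal G_d$ does not divide $n$, run the circuit on the first $n'$ qubits, where $n'$ is the largest multiple of the block size below $n$. The other $O(\log n)$ qubits receive only the final random Pauli measurement. Otherwise put $n'=n$.

*Reduction to a tail bound.* Put $s=\frac1{12}\log N$ and $p_0=(\zeta/8)^{t+1}N^{-1/4}$. If $\alpha(S)\le2^s$, Lemma 1 gives $p(S)\ge p_0$. Until the spaces $L_i\cap S$ span $S$, each new basis then enlarges their span with probability at least $p_0$. By Markov's inequality, $N_U=\lceil6n/p_0\rceil$ bases span $S$ with probability at least $5/6$.

By Fact 1, Algorithm 1 learns $S$. It uses $O(N_U\,n(n+\log N_U)/\epsilon)$ copies, which is at most $N$ when $C$ is large enough. Its post-processing is Gaussian elimination. It therefore suffices to bound $\Pr_S[\alpha(S)>2^s]$.

For uniform $S\in\mathcal I_{n-t}(V)$, the law of $S_{[n']}$ is invariant under Cliffords on the first $n'$ qubits. A uniformly chosen Lagrangian $\widetilde S\supseteq S_{[n']}$ on these qubits is thus uniform among all Lagrangians. Projecting $L\cap S$ onto the other qubits shows that
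$$\alpha(S)\le2^{n-n'}\alpha(\widetilde S).$$

*The cases covered by Lemma 3.* Put $u=\lfloor s/(2\lambda)\rfloor$. Both $B$ and $2^{n-n'}$ are $n^{O(1)}$, so for large $C$,
$$2^{n-n'}\big(2B\,2^{s/2}+4\big)\le2^s.$$
If $u\ge n'$, Lemma 2 applied to $\widetilde S$ shows that there are no exceptions. This includes both capped cases.

Otherwise, Lemmas 2, 3 and 5(a) bound the exceptional fraction by
$$2^{-un'/4}+2^{-\Omega(n^2/\Delta)}=2^{-\Omega(ns/(\lambda\Delta))}.$$
The values of $1/(\lambda\Delta)$ are $2^{d-O(\sqrt d)}$, $2^{\Omega(d)}$ and $k$ in cases (a), (b) and (c).

*The ensemble $\mathcal C_k$ with $k<160$.* If $s\ge n$, there are no exceptions, since $\alpha\le2^n$. Otherwise we use (4). As $q\le1/3$, Hoeffding's inequality gives $\Pr[|A|>2n/5]\le2^{-h_1}$ with $h_1=\Omega(n)$.

Apply Lemma 5(c) to the sets with $|A|\le2n/5$, taking $(e,h)=(n/5,s/2)$. Apply it also to the sets with $2n/5<|A|\le n/2$, taking $(e,h)=(0,h_1)$. We obtain $\alpha(\widetilde S)\le2(2^{s/2}+3)\le2^s$ outside a fraction
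$$2^{n+2}\big(2^{-sn/10}+2^{-h_1^2/2}\big)=2^{-\Omega(ns)}.$$
This proves the remaining cases. ∎

## Appendix E: Lower bound from encoded GHZ states

**Lemma 6.** Let $\sigma,\sigma'$ be $\ell$-qubit states of rank at most $\chi$, and suppose $\Lambda=2^\ell\ge4\chi$. For a uniform Clifford $C$, put $|\phi\rangle=C|00\cdots0\rangle$ and $|\phi'\rangle=C|10\cdots0\rangle$. Then $X=\Lambda\langle\phi|\sigma|\phi\rangle$ and $Y=\Lambda\langle\phi'|\sigma'|\phi'\rangle$ satisfy
$$\mathbb E\sqrt{XY}\le1-\frac1{75\chi}.$$

*Proof.* Uniform stabilizer states have the same first three moments as Haar-random states [15]. With $\sigma_0=\sigma-I/\Lambda$, this gives $\mathbb EX=1$ and
$$\mathrm{Var}\,X=\frac{\Lambda\,\mathrm{tr}\,\sigma^2-1}{\Lambda+1}\ge\frac3{5\chi},\qquad\mathbb E(X-1)^3=\frac{2\Lambda^2\,\mathrm{tr}\,\sigma_0^3}{(\Lambda+1)(\Lambda+2)}\le2\,\mathrm{Var}\,X.$$
The same holds for $Y$. Put $\nu=\mathrm{Var}\,X+\mathrm{Var}\,Y\ge6/(5\chi)$.

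Right multiplication of $C$ by a CNOT circuit fixes $\phi$ and can send $\phi'$ to any other vector of the basis $\{C|y\rangle\}$. Hence
$$\mathbb E[Y\mid\phi]=1-\frac{\Lambda\langle\phi|\sigma'|\phi\rangle-1}{\Lambda-1}\le2,$$
and symmetrically for $X$. By Cauchy–Schwarz, $|\mathrm{Cov}(X,Y)|\le\nu/(2(\Lambda-1))$. Thus $\mathbb E(X-Y)^2\ge2\nu/3$.

The bounds above also give $\mathbb E[(X-1)^2(X+Y)]\le5\,\mathrm{Var}\,X$, and likewise for $Y$. Therefore $\mathbb E[(X-Y)^2(X+Y)]\le10\nu$. A second use of Cauchy–Schwarz, with $0/0=0$, yields
$$\mathbb E\,\frac{(X-Y)^2}{X+Y}\ge\frac{(2\nu/3)^2}{10\nu}\ge\frac4{75\chi}.$$
To finish, take expectations in $\sqrt{XY}\le\frac{X+Y}2-\frac{(X-Y)^2}{4(X+Y)}$. ∎

**Lemma 7.** Let $2^\ell\ge4\chi$, $s=\lceil75\chi\ln(3N)\rceil$ and $n_0=s\ell\le n-t$. Consider a non-adaptive $N$-copy protocol. Suppose each of its POVM elements is a sum of operators $|v\rangle\langle v|$, where $v$ has Schmidt rank at most $\chi$ across the cuts after qubits $\ell,2\ell,\dots,s\ell$. Then the protocol fails to learn at least a fraction $4^{-nn_0}$ of $\mathcal I_{n-t}(V)$.

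*Proof.* Fix an isotropic subspace $S_0$ of dimension $n-n_0-t$ on the last $n-n_0$ qubits. Let $\rho_0$ be maximally mixed on one of its joint eigenspaces.

On each of the first $s$ segments of length $\ell$, draw an independent pair $(\phi_j,\phi_j')$ as in Lemma 6. Put $\Phi=\bigotimes_j\phi_j$ and $\Phi'=\bigotimes_j\phi'_j$. For $\vartheta\in\{1,i\}$, define
$$|\psi_\vartheta\rangle=\frac{|\Phi\rangle+\vartheta|\Phi'\rangle}{\sqrt2},\qquad\rho_\vartheta=|\psi_\vartheta\rangle\langle\psi_\vartheta|\otimes\rho_0.$$

The vectors $\psi_1$ and $\psi_i$ are stabilizer states with different unsigned groups. Thus $\mathrm{Weyl}(\rho_1)$ and $\mathrm{Weyl}(\rho_i)$ are distinct members of $\mathcal I_{n-t}(V)$. All Pauli expectations of $\rho_\vartheta$ outside its group vanish, so any strictly larger subspace has mean squared expectation at most $1/2$. The only valid output is therefore the group itself.

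Fix the protocol's random seed and one copy. Contract the POVM with an eigendecomposition of $\rho_0$ and refine it. This gives a rank-one POVM $\{|v\rangle\langle v|\}$ on $n_0$ qubits, with the same Schmidt-rank bounds and $\sum_v\|v\|^2=2^{n_0}$. The total variation distance between the two outcome distributions is at most
$$\frac1{\sqrt2}\sum_v|\langle\Phi|v\rangle|\,|\langle\Phi'|v\rangle|.\tag{11}$$

Let $v_j$ be the contraction of $v$ with $\phi_1,\dots,\phi_j$, and define $v_j'$ from $\phi'_1,\dots,\phi'_j$. Contraction does not increase Schmidt rank. Hence the reduced states of $v_{j-1}$ and $v'_{j-1}$ on segment $j$ have rank at most $\chi$. Conditioned on the earlier segments, Lemma 6 gives
$$\mathbb E\,\|v_j\|\|v'_j\|\le2^{-\ell}\Big(1-\frac1{75\chi}\Big)\|v_{j-1}\|\|v'_{j-1}\|.$$
Iterating and summing over $v$ bounds the expectation of (11) by $e^{-s/(75\chi)}/\sqrt2\le1/(3\sqrt2N)$.

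Given the seed, the outcomes of different copies are independent. The expected distance between the two full transcripts, seed included, is therefore below $1/3$. Fix encodings for which the distance is below $1/3$. The protocol cannot succeed with probability $2/3$ on both states, so it fails to learn one of their groups.

This group determines $S_0$, so distinct choices of $S_0$ give distinct exceptions. By (2), their fraction is at least
$$\prod_{j=n-n_0+1}^n\frac{2^{j-t}-1}{4^j-1}\ge4^{-nn_0}.\qquad∎$$

*Proof of Theorem 2.* For (b), apply Lemma 7 with $\chi=1$ and $\ell=2k$.

For (a), refine a depth-$d$ measurement by reading out every qubit at the end and recording all intermediate outcomes. Each record has a rank-one POVM element $|v\rangle\langle v|$. The vector $v$ arises from a product vector by running that branch of the circuit backwards and projecting the ancillas onto $|0\rangle$. Only two-qubit gates that cross a cut can raise the Schmidt rank there, and each does so by a factor of at most 4.

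Two neighbouring cuts cannot both be crossed in one layer, because the two gates would share a qubit. One of them is therefore crossed at most $d/2$ times and has Schmidt rank at most $2^d$. Moving a cut past one qubit changes the rank by a factor of at most 2, so every cut has rank at most $2^{d+1}$.

Apply Lemma 7 with $\chi=2^{d+1}$ and $\ell=d+3$. Then $n_0=O((d+1)2^d\log N)$, which proves (a). ∎
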